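# Interactive fixed effects and bad controls: Is counting dimensions enough?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cardoso, Ferman and Fernandes (2026) show that, when treatment effects have a factor structure, the interactive fixed effects estimator converges to their common component, which may differ from the average effect on the treated. This paper gives a short, self-contained proof. At a wrong coefficient, the systematic part of the residual has one more dimension than the estimator has factors. Pythagoras' theorem turns this observation into a finite-sample error bound. The proof needs no asymptotic expansion of the objective function, no argmin theorem and no compact parameter space. It also shows that the estimator exists with probability approaching one.

## 1 Introduction

Factor models allow policy evaluation in panels where trends are not parallel. One way to use them is to regress the outcome on a treatment dummy with Bai's (2009) interactive fixed effects (IFE) estimator, as in Gobillon and Magnac (2016). Cardoso, Ferman and Fernandes (2026, henceforth CFF) identify a danger in this practice. If treatment effects equal a constant $\gamma$ plus a factor term, the estimated factors pick up that term. The estimator then converges to $\gamma$, whatever the average treatment effect on the treated (ATT) may be.

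Their proof goes through four lemmata.¹ It approximates the objective function uniformly, using Lemma A.1 of Bai (2009), and rewrites the approximation with Bai's Kronecker-product quadratic form. It then locates the zeros of that form by a case analysis, and finally passes from the minimizer of the approximation to the estimator.

We replace these steps with one deterministic inequality. Suppose that the outcomes contain $k$ factors. Together with the post-treatment indicator, they span $k+1$ dimensions, so some direction in their span is orthogonal to all $k$ estimated factors. An error in the treatment coefficient remains visible along this direction, and least squares tolerates it only up to the size of the noise. A determinant and a variance calculation finish the proof.

The closest earlier result is Theorem 3.1 of Moon and Weidner (2017), which allows several regressors, including rank-one regressors. Applied to CFF's representation of the outcomes, it gives the same limit over a compact parameter set. Its proof also expands the objective function uniformly. It then splits the leading term with a projection and handles low-rank regressors through a separate eigenvalue bound. We borrow from that paper the ideas of appending the components of a rank-one regressor to the factor structure, exploiting the resulting excess rank, and measuring noise in the spectral norm. Our simplification is to write the systematic residual as a product of three matrices in which only the middle one, a diagonal matrix, depends on the coefficient. The required lower bound then takes one line and holds on the whole real line, and the expansion becomes unnecessary.

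The remaining ingredients are standard. Comparing the fit of an estimator with that of the truth is routine in low-rank estimation (e.g., Bunea, She and Wegkamp, 2011). The dimension count comes from the textbook proof of the Eckart–Young theorem (Golub and Van Loan, 2013). The moment calculation is of the kind behind Bai's Lemma A.1. Our proof invokes none of these results.

Section 2 describes the model, Section 3 states and discusses the result, and Section 4 closes. Appendix A contains the entire proof. Appendix B, which the proof does not use, shows by example why CFF's assumptions must be read as we read them.

¹ We refer to the proof in the April 2026 version. The December 2026 revision has the same Assumptions 1 to 3 and Proposition 1.

## 2 Setting

There are $N$ units and $T$ periods. Let $u\in\{0,1\}^N$ indicate the treated units and $v\in\{0,1\}^T$ the post-treatment periods, so that the treatment dummy is $d_{i,t}=u_iv_t$. Potential outcomes are

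$$y_{i,t}(0)=\lambda_{0,i}'F_{0,t}+e_{i,t},\qquad y_{i,t}(1)=y_{i,t}(0)+\alpha_{i,t},\tag{1}$$

with $k_0$ factors in $F_{0,t}$. The ATT, denoted by $\bar\alpha$, is the mean of $\alpha_{i,t}$ over the cells with $d_{i,t}=1$. Throughout, $K$ is a finite constant.

**Assumption 1 (Sampling).** The data are $y_{i,t}=y_{i,t}(d_{i,t})$. The assignment, factors, loadings and treatment effects are nonrandom.

**Assumption 2 (Idiosyncratic errors).** The vectors $(e_{1,t},\dots,e_{N,t})'$ are iid over $t$, with mean zero and $\mathbb E e_{i,t}^4\le K$. The covariances $\sigma_{ij}=\mathbb E(e_{i,t}e_{j,t})$ satisfy $N^{-2}\sum_{i,j}\sigma_{ij}^2\to0$.

CFF's Assumption 2 mentions only the time dimension, but their appendix works with iid errors (their Assumption A.1(c)). That case is covered here, since it gives $N^{-2}\sum_{i,j}\sigma_{ij}^2\le K/N$. Assumption 2 also permits heteroskedasticity and weak dependence across units. With no restriction across units, the result is false (Appendix B).

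We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. The matrix $P_X$ is the orthogonal projection onto the column space of $X$, and $M_X=I-P_X$.

## 3 IFE estimator

### 3.1 Homogeneous treatment effects

Collect outcomes and errors in $T\times N$ matrices $Y$ and $E$, and stack factors and loadings as rows. If $\alpha_{i,t}=\alpha_0$, model (1) gives $Y=\alpha_0vu'+F_0\Lambda_0'+E$. This motivates the IFE estimator with $k$ factors:

$$(\hat\alpha,\hat F)\in\operatorname*{argmin}_{\alpha\in\mathbb R,\ F\in\mathcal F}\mathrm{SSE}(\alpha,F),\qquad \mathrm{SSE}(\alpha,F)=\|M_F(Y-\alpha vu')\|^2,\tag{2}$$

where $\mathcal F=\{F\in\mathbb R^{T\times k}:F'F/T=I_k\}$.

Even in this case, Bai's consistency theorem does not apply directly. It requires the regressor to retain variation after partialling out any $F\in\mathcal F$, whereas $M_Fvu'=0$ whenever $v$ lies in the span of $F$. At such an $F$, the objective function is flat in $\alpha$.

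### 3.2 Heterogeneous treatment effects

Now let $\alpha_{i,t}=\gamma+\lambda_{\alpha,i}'F_{\alpha,t}$, with $k_\alpha$ factors in $F_{\alpha,t}$. CFF's key observation is that $d_{i,t}\lambda_{\alpha,i}'F_{\alpha,t}=(u_i\lambda_{\alpha,i})'(v_tF_{\alpha,t})$ is itself a factor term. Merging it with the one in (1) yields

$$Y=\gamma vu'+\breve F\breve\Lambda'+E.\tag{3}$$

After redundant factors are dropped, $\breve F$ and $\breve\Lambda$ have a fixed number $k\le k_0+k_\alpha$ of columns. Denote their rows by $\breve F_t'$ and $\breve\lambda_i'$, and let $D_i=u_iv$.

**Assumption 3 (Extended factor structure).** Representation (3) holds, and:

(i) $\breve F'\breve F/T=I_k$ and $\breve\Lambda'\breve\Lambda$ is diagonal;

(ii) $\breve\Lambda'\breve\Lambda/N$ has a positive definite limit, $\|\breve F_t\|\le K$ and $\|\breve\lambda_i\|\le K$;

(iii) the following quantity stays bounded away from zero as $N,T\to\infty$:

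$$\mathcal D=\frac1{NT}\sum_{i}D_i'M_{\breve F}D_i-\frac1{N^2T}\sum_{i,j}D_i'M_{\breve F}D_j\,\breve\lambda_i'(\breve\Lambda'\breve\Lambda/N)^{-1}\breve\lambda_j .$$

CFF write (iii) as $\mathcal D>0$, which we understand in the usual asymptotic sense. As in their proof, which uses $\breve F\in\mathcal F$, the number $k$ is the same in (2) and (3). Appendix B shows that the result fails without either convention.

**Proposition 1 (Bad control; CFF, Proposition 1).** *Under Assumptions 1 to 3, as $N,T\to\infty$, the minimum in (2) is attained with probability approaching one, and $\hat\alpha\xrightarrow{p}\gamma$ for any choice of minimizer.*

There is no restriction on the relative growth of $N$ and $T$. The proposition implies $\hat\alpha-\bar\alpha=-\bar\lambda_\alpha'\bar F_\alpha+o_p(1)$, where $\bar\lambda_\alpha$ and $\bar F_\alpha$ are averages over treated units and post-treatment periods.

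To see why it holds, define

$$A=\frac{(\breve F,\,v)}{\sqrt T},\qquad B=\frac{(\breve\Lambda,\,u)}{\sqrt N},\qquad Z=\frac{E}{\sqrt{NT}}.$$

Then (3) becomes

$$\frac{Y-\alpha vu'}{\sqrt{NT}}=AJB'+Z,\qquad J=\operatorname{diag}(1,\dots,1,\gamma-\alpha).\tag{4}$$

Assumption 3 makes the $k+1$ columns of $A$, and those of $B$, well conditioned. Hence $k$ factors can nearly absorb $AJB'$ only if $J$ is nearly singular, that is, only if $\alpha$ is close to $\gamma$.

**Remark 1 (Other error processes).** Assumption 2 serves only to show that $\|Z\|_{\rm op}\xrightarrow{p}0$. The proposition holds for any errors with this property, whether or not they are serially independent.

**Remark 2 (Estimated factors).** The proof also shows that the estimator recovers the extended factor space, bad controls included. Let $b$ be the smallest eigenvalue of $B'B$. For every $\alpha$ and $F\in\mathcal F$,

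$$\|M_FAJB'\|^2\ \ge\ b\,\|M_FAJ\|^2\ \ge\ \frac bT\|M_F\breve F\|^2=\frac b2\|P_F-P_{\breve F}\|^2 .$$

By Appendix A, the left side is $o_p(1)$ at $(\hat\alpha,\hat F)$ and $b$ is bounded away from zero. Thus $\|P_{\hat F}-P_{\breve F}\|\xrightarrow{p}0$.

## 4 Conclusion

The limit found by CFF follows from a dimension count. Subtracting $\alpha$ times the treatment dummy from the mean outcomes leaves a matrix of rank $k$ if $\alpha=\gamma$, and of rank $k+1$ otherwise. Least squares with $k$ factors detects this drop in rank, which need not occur at the ATT.

## Appendix A: Proofs

Let $a$ and $b$ be the smallest eigenvalues of $A'A$ and $B'B$. The only lemma is deterministic.

**Lemma A.1.** *Suppose that $a,b>0$. Every $(\alpha,F)\in\mathbb R\times\mathcal F$ with $\mathrm{SSE}(\alpha,F)\le\mathrm{SSE}(\gamma,\breve F)$ satisfies*

$$\min\{1,|\alpha-\gamma|\}\ \le\ R:=2\sqrt{\frac{2k+1}{ab}}\;\|Z\|_{\rm op}.$$

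*Proof of Lemma A.1.* Write $S=AJB'$. We bound $\|M_FS\|$ from above and from below.

Let $P=P_{(A,F)}$, which has rank at most $2k+1$, and let $Q=P-P_F$. Then $M_F=Q+(I-P)$ is a sum of projections onto orthogonal subspaces, and $(I-P)S=0$. By (4), Pythagoras' theorem and the hypothesis,

$$\|Q(S+Z)\|^2+\|(I-P)Z\|^2=\|M_F(S+Z)\|^2\le\|M_{\breve F}Z\|^2\le\|Z\|^2 .$$

Hence $\|Q(S+Z)\|\le\|PZ\|$. Since $Q=QP$, we also have $\|QZ\|\le\|PZ\|$, and so

$$\|M_FS\|=\|QS\|\le2\|PZ\|\le2\sqrt{2k+1}\,\|Z\|_{\rm op}.$$

Next, $A$ has rank $k+1$ and $F$ has only $k$ columns, so there is a unit vector $x$ in the column space of $A$ with $F'x=0$. It satisfies $M_Fx=x$ and $1=x'A(A'A)^{-1}A'x\le\|A'x\|^2/a$. Therefore

$$\|M_FS\|\ge\|x'M_FS\|=\|BJA'x\|\ge\sqrt b\,\min\{1,|\alpha-\gamma|\}\,\sqrt a .$$

The two bounds give the claim. ∎

*Proof of Proposition 1.* We first show that $ab$ is bounded away from zero. Substituting $D_i=u_iv$ gives $\mathcal D=(v'M_{\breve F}v/T)(u'M_{\breve\Lambda}u/N)$. The formula for the determinant of a partitioned matrix then yields

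$$\mathcal D\,\det(\breve\Lambda'\breve\Lambda/N)=\det(A'A)\det(B'B)\le ab\,\big[(k+1)(K^2+1)\big]^k .$$

The inequality bounds the other $k$ eigenvalues of each matrix by its trace, using $\operatorname{tr}(A'A)\le k+1$ and $\operatorname{tr}(B'B)\le K^2+1$. The left side is bounded away from zero by Assumption 3, and hence so is $ab$.

Second, the products $e_{i,t}e_{j,t}$ are iid over $t$, with mean $\sigma_{ij}$ and variance at most $K$. Thus

$$\mathbb E\|Z\|_{\rm op}^4\le\mathbb E\|Z'Z\|^2=\frac1{N^2}\sum_{i,j}\mathbb E\Big(\frac1T\sum_te_{i,t}e_{j,t}\Big)^2\le\frac1{N^2}\sum_{i,j}\sigma_{ij}^2+\frac KT\to0 .$$

It follows that $R\xrightarrow{p}0$.

Finally, consider the set of $(\alpha,F)\in\mathbb R\times\mathcal F$ with $\mathrm{SSE}(\alpha,F)\le\mathrm{SSE}(\gamma,\breve F)$. It is closed and contains $(\gamma,\breve F)$. When $R<1$, Lemma A.1 places it inside the compact set $[\gamma-R,\gamma+R]\times\mathcal F$. The continuous function SSE then attains its minimum, and every minimizer satisfies $|\hat\alpha-\gamma|\le R$. ∎

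## Appendix B: Counterexamples to looser readings

All examples use one design. Let $N=T$ be a multiple of 8, and treat the last half of the units during the last half of the periods. Let $p\in\mathbb R^N$ vanish on the controls and take the values $\pm1$ equally often on the treated units. Define $q\in\mathbb R^T$ likewise for the pre- and post-treatment periods. For $c\in\{1,2\}$ and $\delta\in\{1,N^{-2}\}$, set

$$Y=\gamma vu'+2(\mathbf 1-v)(\mathbf 1-u)'+c\,(v+\delta q)(u+\delta p)'+E .$$

The second term is the factor structure of the untreated outcomes and the third is the treatment-effect heterogeneity, so $k_0=k_\alpha=1$ and $k=2$. The two factors have disjoint supports, as do the two loading vectors. After rescaling, Assumptions 3(i) and 3(ii) therefore hold, and

$$\mathcal D=\frac{\delta^4}{4(1+\delta^2)^2}>0 .$$

**Positive but vanishing $\mathcal D$.** Take $\delta=N^{-2}$ and iid standard normal errors, and compare $(\gamma,c)=(0,2)$ with $(\gamma,c)=(1,1)$. The two means of $Y$ differ by at most $3\delta$ in each entry, hence by at most $3/N$ in norm. The total variation distance between the two Gaussian laws thus tends to zero. No estimator can converge to 0 under the first and to 1 under the second.

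**Finite but unbounded moments.** Make the same comparison with $\delta=1$ and independent normal errors with standard deviation $i^2$ for unit $i$. The means differ only for $i>N/2$, and by at most $12/N^2$ standard deviations in each entry. Again no estimator is consistent under both laws.

**Unrestricted dependence across units.** Take $\gamma=0$ and $c=\delta=1$. Choose $w\in\{\pm1\}^N$ orthogonal to $\mathbf 1$, $u$ and $p$. Let $E=\xi w'$, where the $\xi_t$ are independent symmetric signs. These errors are bounded, centered and iid over time. Define

$$g(\alpha)=\min_{F\in\mathcal F}\sqrt{\mathrm{SSE}(\alpha,F)/(NT)},$$

which is Lipschitz with constant $\|vu'\|/\sqrt{NT}=1/2$.

We have $Y/\sqrt{NT}=UV'$, where

$$U=\frac{\big(\sqrt2(\mathbf 1-v),\ v+q,\ \xi\big)}{\sqrt T},\qquad V=\frac{\big(\sqrt2(\mathbf 1-u),\ u+p,\ w\big)}{\sqrt N}.$$

Since $V'V=I_3$ and $U'U\xrightarrow{p}I_3$, the dimension count in Lemma A.1 gives $g(0)\ge1-o_p(1)$. On the other hand, choosing an $F$ whose span contains $\mathbf 1-v$ and $\xi$ gives

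$$g(1)\le\|vp'+qu'+qp'\|/\sqrt{NT}=\sqrt3/2<0.9 .$$

With probability approaching one, no minimizer lies within $1/5$ of $\gamma$.

**A different number of fitted factors.** Keep $\gamma=0$ and $c=\delta=1$, and set $E=0$. If the estimator fits only $k_0=1$ factor, then $g(0)=1$ and $g(1)\le\sqrt3/2$, so it again stays away from $\gamma$. If it fits $k+1$ or more factors, these can span the columns of $A$, and every $\alpha$ gives a perfect fit. This last observation is Example 1 of Moon and Weidner (2026).
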